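# Depth Does Not Square the Rate with Prediction Concatenation in Deep Forest

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep Forest (DF) appends the prediction of one Random Forest (RF) to the features of the next. The main theorem of Lyu, He and Zhou [1] asserts that a two-layer DF with fully grown trees is consistent, and that its risk converges at rate $\mathcal O(1/M^2)$ in the number $M$ of trees per layer. That theorem cannot be proved at full strength, because it is false: we give an elementary counterexample that satisfies all of its hypotheses. We then prove a corrected theorem, with the sharp rate $1/M$, by one short argument covering both RF and DF. Our consistency result concerns a finite first layer and uses the second alternative of the dependence assumption in [1]. We do not settle consistency under the first alternative, or with an infinite first layer.

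## 1 Introduction

Breiman's random forest [2] averages randomized regression trees. Zhou and Feng [3] stack such forests through prediction concatenation (PreConc), which turns the output of each layer into a new feature. Lyu et al. [1, Theorem 4] propose an explanation for the benefit of stacking: a second layer improves the rate in the number of trees from $1/M$ to $1/M^2$.

However, a fully grown tree returns one noisy training label, whatever its features are. The last layer averages $M$ conditionally independent labels, and this costs a variance of order $1/M$.

**Contributions.**

- We disprove the stated $1/M^2$ bound under both definitions of the infinite deep forest that occur in [1].
- We prove a $1/M$ bound for RF and DF, and show that its order is sharp.
- We give a short consistency proof for both estimators. It needs no population tree, no convergence of empirical cuts, no priority of the new feature and no consistency of the first layer. Its only imported tools are symmetrization and the maximal inequality for finitely many Rademacher sums.

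**Organization.** Section 2 reviews earlier work. Sections 3 and 4 define the estimators, and Section 5 gives three of their properties. Section 6 presents the counterexample and the corrected theorem, and Section 7 lists what remains open. Complete proofs are in Appendix B.

## 2 Related work

Scornet, Biau and Vert [4] prove consistency of subsampled, fully grown forests in additive models under a condition on label dependence. They control the approximation error by comparing empirical cuts with population cuts, and [1] follows that route. We keep their treatment of the noise and replace the comparison. Scornet [5, Theorem 3.3] proves the variance identity linking finite and infinite forests, which we reprove conditionally on the first layer. Arnould et al. [6] analyze a different model of depth, built from centered trees.

Our greedy estimate is a variant of the impurity-gain argument of Klusowski and Tian [7], who treat trees of limited depth. We pass from limited depth to single-point leaves by counting tree partitions, in the tradition of Lugosi and Nobel [8] and Leboeuf et al. [9]. Two other ingredients also have precedents. Chetverikov et al. [10] use reflection symmetry to obtain unbiasedness when the regression function is constant. Bettinger and Portier [11] use the small overlap of resamples to weaken dependence. We know of no earlier correction of [1].

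## 3 Setting and notations

**Setting.** The training points $(x_i,y_i)$, $i\in[n]$, and the test point $(x,y)$ are i.i.d., with $y=f(x)+\epsilon$. The risk $R(h)=\mathbb E(h(x)-f(x))^2$ averages over all randomness, as in [4, 5]. Consistency means $R\to0$ as $n\to\infty$. An almost sure bound conditional on the training set implies the averaged bound, so our counterexample also applies to the conditional risk defined in [1].

**Trees and forests.** Each tree has its own seed, independent of the data. The seed selects a uniform subsample $A\subset[n]$ of size $a=a_n$. Independently at each node, it also selects $m_{\rm try}\ge1$ uniform candidates among the $d$ raw coordinates.

The tree takes the candidate cut that most reduces the residual sum of squares (the CART criterion). Cuts lie midway between consecutive values, and ties are broken without reference to the labels. Growth continues until each leaf holds one point of $A$.

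The forest $h_{M,n}$ averages $M$ trees, and $h_{\infty,n}$ is the expectation of a tree over its seed.

## 4 Deep forest

### 4.1 Two-layer deep forest

Put $g_M=h_{M,n}$ for $1\le M\le\infty$, and $g_0=0$. A second-layer tree is grown on the features $u_i=(x_i,g_M(x_i))$ and the original labels. As in [1, Appendix B.1], the new feature is always a candidate. At $u=(x,g_M(x))$ the tree predicts $y_I$, where $I$ indexes the training point in the leaf of $u$.

Let $R_{M,N}$ be the risk of the average of $N\le\infty$ such trees. A constant feature is never cut, so this notation covers both RF and the deep forest $\bar h_{2M,n}$ of [1, Algorithm 1]:
$$R(h_{N,n})=R_{0,N},\qquad R(\bar h_{2M,n})=R_{M,M}.$$

Let $\mathcal F$ be generated by the training set, $x$ and the first-layer seeds. Let $A'$ and $I'$ belong to another second-layer tree. Given $\mathcal F$, the indices $I$ and $I'$ are i.i.d. Since $I\in A$,
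$$\Pr[I=i\mid\mathcal F]\le a/n.\tag{1}$$

### 4.2 Infinite deep forest

Equation (63) of [1] writes $\bar h_{\infty,n}$ both with a finite and with an infinite first layer. We therefore distinguish two readings:
$$\text{(I)}\quad R(\bar h_{\infty,n})=R_{M,\infty},\qquad\qquad\text{(II)}\quad R(\bar h_{\infty,n})=R_{\infty,\infty}.$$

## 5 Properties of prediction concatenation

The following model, taken from [1, 4], is in force throughout.

**Assumption 1.** *The input $x$ is uniform on $[0,1]^d$, and $f(x)=\sum_j f_j(x^{(j)})$ with continuous $f_j$. The noise $\epsilon\sim\mathcal N(0,\sigma^2)$, $\sigma>0$, is independent of $x$.*

Write $\ell=2+4\log a$.

**Proposition 1 (Cost of averaging).** *For $0\le M\le\infty$ and $N\ge1$,*
$$R_{M,N}=R_{M,\infty}+\frac{V_M}{N},\qquad\text{where } V_M=R_{M,1}-R_{M,\infty}.\tag{2}$$
*Moreover $0\le V_M\le2\|f\|_\infty^2+2\sigma^2\ell$. If $a<n$, then $\inf_M V_M>0$.*

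*Proof sketch.* $V_M$ is the mean conditional variance of $y_I$. By (1), no single label receives all the weight. □

**Proposition 2 (Few leaves have little mass).** *Let $M<\infty$, and let $O\subset A$ be any set determined by the training data and the seeds. For a constant $b_d\ge1$ depending only on $d$,*
$$\Pr[I\in O]\le b_d\left(\frac{\mathbb E|O|}{a}\right)^{1/8}+\frac{2Ma}{n}.$$

*Proof sketch.* Unions of $o(a)$ leaves cut out only $e^{o(a)}$ subsets of $a$ points, so they obey a uniform law of large numbers. The last term accounts for the points already used by the first layer. □

**Proposition 3 (Approximation error).** *If $a\to\infty$ and $M=M_n$ satisfies $Ma/n\to0$, then $\mathbb E(f(x_I)-f(x))^2\to0$.*

*Proof sketch.* The gains of successive levels have a bounded sum, so some early level gains little. At that level, $f$ is close to its cell average at most points. Proposition 2 shows that $I$ rarely hits an exception. □

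## 6 Depth does not square the rate

Put $Z_i=\mathbb 1(I=i)$ and $Z'_j=\mathbb 1(I'=j)$. Following [1, Eq. (12)], let
$$\phi_{ij}=\mathbb E[Z_iZ'_j\mid x,x_1,\dots,x_n],$$
and let $\phi_{ij}(y_i,y_j)$ be the same expectation conditioned also on $y_i,y_j$.

**Assumption 2.** *One of the following holds.*

*(a)* $(\log a)^{2d-2}(\log n)^2\,\mathbb E\big[\max_{i\ne j}|\phi_{ij}(y_i,y_j)-\phi_{ij}|\big]^2\to0$.

*(b) There are $C>0$ and $\gamma_n\to0$ such that, almost surely, for $i\ne j$,*
$$|\operatorname{Cor}(\epsilon_i,Z_iZ'_j\mid x_i,x_j,y_j)|\le\gamma_n\Pr[Z_iZ'_j=1\mid x_i,x_j,y_j]^{1/2},$$
$$|\operatorname{Cor}(\epsilon_i^2,Z_i\mid x_i)|\le C\Pr[Z_i=1\mid x_i]^{1/2}.$$

Alternative (b) comes from (H2.2) of [4]. Both [1] and [4] also impose it for the other values of the indicators, which we do not need.

Suppose that Assumptions 1 and 2 hold, $a\to\infty$ and $a\log n/n\to0$. Then [1, Theorem 4] asserts that $h_{\infty,n}$ and $\bar h_{\infty,n}$ are consistent, and that for all $M$ and $n$,
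$$0\le R(h_{2M,n})-R(h_{\infty,n})\le\frac{8\|f\|_\infty^2+8\sigma^2(1+4\log n)}{M},\tag{3}$$
$$0\le R(\bar h_{2M,n})-R(\bar h_{\infty,n})\le\frac{64\|f\|_\infty^2+64\sigma^2(1+4\log n)}{M^2}.\tag{4}$$
Bound (4) carries the proviso that $\Delta$, the oscillation of $f$ on the leaf of the query point, is small enough.

**Theorem 4 (Bound (4) is false).**

1. *Under reading (I), for every $f$, every $n$ and every $a<n$, bound (4) fails for all large $M$.*
2. *Let $f=0$, $a\to\infty$ and $a\le n^{1/11}$, in any dimension. Then all the hypotheses above hold, with $\Delta=0$. Yet for all large $n$, no real number $r$ satisfies*
$$|R(\bar h_{2M,n})-r|\le\frac{64\sigma^2(1+4\log n)}{M^2}\qquad\text{for all }M\ge1.\tag{5}$$
*Thus (4) fails however $\bar h_{\infty,n}$ is defined.*

*Proof sketch.* **(T4.1).** The difference in (4) equals $V_M/M$. **(T4.2).** A sign change shows that trees on disjoint subsamples are uncorrelated. This bounds the risk from both sides, and two values of $M$ then force incompatible values of $r$. □

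**Remark 1.** The argument in [1] fails at its Eq. (72), which bounds the second-layer noise variance by a multiple of $\Delta^2$. For $f=0$ this would remove the noise altogether, although each tree still returns a label $\epsilon_I$.

**Theorem 5 (Corrected theorem).**

1. *For all $n$, $N\ge1$ and $0\le M\le\infty$,*
$$0\le R_{M,N}-R_{M,\infty}\le\frac{2\|f\|_\infty^2+2\sigma^2(2+4\log a)}{N}.$$
*In particular (3) holds. Under reading (I), so does (4) with $M$ in place of $M^2$.*

*Now let $a\to\infty$, $a\log n/n\to0$ and $Ma/n\to0$. This includes RF ($M=0$) and DF with any fixed $M$.*

2. *We have $R_{M,\infty}\to0$ if and only if $\kappa_n:=\mathbb E[\epsilon_I\epsilon_{I'}\mathbb 1(I\ne I')]\to0$. Assumption 2(b) implies $\kappa_n\to0$.*
3. *There is $c_d>0$ such that $R_{M,N}\ge c_d\sigma^2/N$ for all large $n$ and all $N$. Under Assumption 2(b), for all large $n$ and all $N$,*
$$\frac{c_d\sigma^2}{2N}\le R_{M,N}-R_{M,\infty}\le\frac{(2+\sqrt2\,C)\sigma^2}{N}.$$

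*Proof sketch.* **(T5.1).** Apply Proposition 1. **(T5.2).** Proposition 3 removes the approximation error, and (1) removes the diagonal noise terms. Only $\kappa_n$ remains. **(T5.3).** By Proposition 2, the tree cannot usually select a label with very small noise. □

**Remark 2.** Item 2 extends to every $M\le\infty$, and hence to reading (II), if one assumes that $\Delta\to0$ in probability. The inequality $|f(x_I)-f(x)|\le\Delta$ then replaces Proposition 3. We do not prove this assumption for $M=\infty$.

## 7 Conclusion

The stated $1/M^2$ bound is false, and in the regime of Theorem 5 both RF and DF converge at exactly the rate $1/M$. PreConc may still improve the constant or the limiting risk, so our results do not conflict with its observed benefits.

Two consistency assertions of [1] are neither proved nor refuted here. The first concerns reading (II) without a hypothesis on $\Delta$. The second concerns Assumption 2(a). Unlike (H2.1) of [4], that alternative does not condition on the seeds, and it holds automatically when $a\le n^{1-\eta}$ for some $\eta>0$ (see (8) below). A proof under it would therefore give consistency of fully grown CART forests with no condition on label dependence. We know of no such result. For RF and for reading (I), Theorem 5 reduces this question to whether $\kappa_n\to0$.

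## A Table of notations

| Sign | Description |
|---|---|
| $A$, $a$ | Subsample of a second-layer tree, and its size |
| $I$, $I'$ | Indices returned by two second-layer trees |
| $R_{M,N}$ | Risk with $M$ first-layer and $N$ second-layer trees |
| $\ell$ | $2+4\log a$ |
| $\hat\mu$ | Average over the points of $A$ |
| $\mu$ | Expectation over a fresh $(x,y)$, with $g_M$ held fixed |
| $\mathcal U_K$ | Unions of at most $K$ cells of an arbitrary tree partition of $\mathbb R^{d+1}$ |

## B Proofs

We use two textbook inequalities [12, Chapters 2–3]. Let $s_1,\dots,s_a$ be independent uniform signs.

- *Symmetrization.* For i.i.d. $z_i$ and a class of integrable functions $\psi$,
$$\mathbb E\sup_\psi\Big|\sum_i(\psi(z_i)-\mathbb E\psi(z_i))\Big|\le2\,\mathbb E\sup_\psi\Big|\sum_is_i\psi(z_i)\Big|.$$
- *Maximal inequality.* For a finite set $W\subset\mathbb R^a$ of vectors with Euclidean norm at most $\rho$,
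$$\mathbb E\max_{v\in W}\Big|\sum_is_iv_i\Big|\le\rho\sqrt{2\log(2|W|)}.$$

**Lemma 6.** *Let $w(x,y)$ be a fixed square-integrable function, $M<\infty$ and $0\le K\le a$. Write $\mathbb 1_U$ for the indicator of $u\in U$. For a constant $B_d$ depending only on $d$,*
$$\mathbb E\sup_{U\in\mathcal U_K}|(\hat\mu-\mu)(w\mathbb 1_U)|\le\sqrt{\mathbb Ew^2}\left(B_d(K/a)^{1/4}+2Ma/n\right).$$

*Proof of Lemma 6.* The case $K=0$ is trivial, so let $K\ge1$ and $D=d+1$.

*Counting.* Any $K$ cells of a tree partition can be separated by $K-1$ cuts: use the cut at their lowest common ancestor and recurse on both sides. Each cell is a box, so at most $2D$ further cuts isolate it. Hence every $U\in\mathcal U_K$ is a union of leaves of a tree with $q=(2D+1)K$ leaves, some possibly empty.

Fix $a$ points. Which of them lie in $U$ is determined by the shape of this tree, its cut directions, the selected leaves and the number of points in each leaf. Indeed, at each node the direction and the number of points going left determine which points go left. So $\mathcal U_K$ cuts out at most
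$$S=4^qD^q2^q\binom{a+q}{q}\le\big(8eD(1+a/q)\big)^q$$
subsets. Since $K\le a$, we have $\log(2S)=\mathcal O_d(\sqrt{Ka})$.

*Removing the overlap.* Let $Q$ be the union of the first-layer subsamples. In $\hat\mu$, replace each point of $A\cap Q$ by a fresh copy, leaving the function $g_M$ unchanged. The sets $A$ and $Q$ are independent of each other and of the data, and $\mathbb E|A\cap Q|\le Ma^2/n$. The replacement therefore changes the expected supremum by at most $2\,\mathbb E|w|\,Ma/n$.

Now condition on the seeds and on the data indexed by $Q$. Then $g_M$ is fixed and the modified sample is i.i.d. The two inequalities above bound its expected supremum by $2\sqrt{\mathbb Ew^2}\sqrt{2\log(2S)/a}$. □

### B.1 Proofs of Propositions 1, 2 and 3

*Proof of Proposition 1.* Given $\mathcal F$, the $N$ predictions are i.i.d. copies of $y_I$, and the infinite forest is their mean. The conditional bias–variance decomposition gives (2), with
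$$V_M=\mathbb E\operatorname{Var}(y_I\mid\mathcal F)=\tfrac12\mathbb E(y_I-y_{I'})^2.$$
By Jensen's inequality, $\exp\big(\mathbb E\max_{i\in A}\epsilon_i^2/(4\sigma^2)\big)\le a\,\mathbb Ee^{\epsilon^2/(4\sigma^2)}=a\sqrt2$. Thus
$$\mathbb E\epsilon_I^2\le\mathbb E\max_{i\in A}\epsilon_i^2\le\sigma^2\ell,\tag{6}$$
and the same holds conditionally on all seeds. It follows that $V_M\le\mathbb Ey_I^2\le2\|f\|_\infty^2+2\sigma^2\ell$.

By (1), $\Pr[I\ne I'\mid\mathcal F]\ge1-a/n$. For $a<n$ this gives
$$V_M\ge\tfrac12(1-a/n)\,\mathbb E\min_{i\ne j}(y_i-y_j)^2>0,$$
and the lower bound does not depend on $M$. □

*Proof of Proposition 2.* Put $\delta=\mathbb E|O|/a\le1$. By Markov's inequality, $|O|\le\sqrt\delta\,a$ except with probability at most $\sqrt\delta$. On this event, the union $U$ of the leaves indexed by $O$ lies in $\mathcal U_{\lfloor\sqrt\delta a\rfloor}$ and satisfies $\hat\mu(\mathbb 1_U)\le\sqrt\delta$.

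Given the data and the seeds, the event $I\in O$ has probability $\mu(\mathbb 1_U)$. Lemma 6 with $w=1$ yields
$$\Pr[I\in O]\le2\sqrt\delta+B_d\delta^{1/8}+2Ma/n.$$
Take $b_d=B_d+2$. □

*Proof of Proposition 3.* Inner products and unmarked norms are those of $L^2(\hat\mu)$. Let $\Pi_k$ be the orthogonal projection that averages over the cells at depth $k$, including leaves reached earlier. Put
$$r_k=y-\Pi_ky,\qquad G_k=\|r_k\|^2-\|r_{k+1}\|^2\ge0.$$
The sum telescopes, so $\sum_k\mathbb EG_k\le\mathbb Ey^2$.

*Step 1: an early residual is almost orthogonal to $f$.* Fix a half-space $H=\{x^{(j)}<z\}$ in a raw coordinate. Cutting a depth-$k$ cell $T$ along $H$ lets the fit add any multiple of $\mathbb 1_{T\cap H}$. This cut therefore gains at least $\langle r_k,\mathbb 1_{T\cap H}\rangle^2/\hat\mu(\mathbb 1_T)$. That quantity is zero if $H$ does not separate the points of $T$.

Given the data, the first layer and the first $k$ levels, coordinate $j$ is a candidate with probability at least $1/d$. Sum over $T$ and apply Cauchy–Schwarz with $\sum_T\hat\mu(\mathbb 1_T)=1$ to get
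$$\mathbb E\langle r_k,\mathbb 1_H\rangle^2\le d\,\mathbb EG_k.\tag{7}$$

Let $\xi>0$. Since $f$ is additive and continuous, it is uniformly within $\xi$ of a finite sum $\alpha_0+\sum_{m\ge1}\alpha_m\mathbb 1_{H_m}$ over such half-spaces. For any integer $L\ge1$, some nonrandom $k=k_n<L$ has $\mathbb EG_k\le\mathbb Ey^2/L$. Using (7), $\langle r_k,1\rangle=0$ and $\|r_k\|\le\|y\|$, we obtain
$$\mathbb E\langle r_k,f\rangle\le\sqrt{\mathbb Ey^2}\Big(\xi+\sqrt{d/L}\sum_{m\ge1}|\alpha_m|\Big).$$
Given $\eta>0$, choose $\xi$ and then $L$, independently of $n$, so that the right side is at most $\eta$.

*Step 2: $f$ is close to its cell averages.* Regard $\varphi=\Pi_kf$ as a function on $\mathbb R^{d+1}$. It is constant on each of at most $2^L$ cells and bounded by $\|f\|_\infty$. By orthogonality,
$$\langle r_k,f\rangle=\langle y,f-\varphi\rangle=\|f-\varphi\|^2+\langle\epsilon,f\rangle-\langle\epsilon,\varphi\rangle.$$
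Here $\mathbb E\langle\epsilon,f\rangle=0$.

Apply Lemma 6 with $K=1$ to each cell. Since $\mu(\epsilon\mathbb 1_U)=0$, the choice $w=\epsilon$ gives $\mathbb E|\langle\epsilon,\varphi\rangle|\to0$. The choices $w=1,f,f^2$ give $\mathbb E|(\hat\mu-\mu)((f-\varphi)^2)|\to0$. Hence
$$\mathbb E\|f-\varphi\|^2\le\eta+o(1),\qquad\mathbb E(f(x)-\varphi(u))^2\le\eta+o(1).$$

*Step 3: passing to the leaf.* Fix $t>0$, and let $O=\{i\in A:|f(x_i)-\varphi(u_i)|>t\}$. Then $\mathbb E|O|/a\le\eta/t^2+o(1)$. The points $u_I$ and $u$ share a leaf, so $\varphi(u_I)=\varphi(u)$. Markov's inequality and Proposition 2 give
$$\limsup_n\Pr\big[|f(x_I)-f(x)|>2t\big]\le\eta/t^2+b_d(\eta/t^2)^{1/8}.$$
Letting $\eta\to0$ proves convergence in probability. Since $f$ is bounded, convergence in mean square follows. □

### B.2 Proof of Theorem 4

**(T4.1).** By Proposition 1, $M^2(R_{M,M}-R_{M,\infty})=MV_M\to\infty$ as $M\to\infty$.

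**(T4.2).** *The hypotheses hold.* Assumption 1, $\Delta=0$ and $a\log n/n\to0$ are immediate. In either layer, $Z_iZ'_j\le\mathbb 1(i\in A,\ j\in A')$. The event on the right is independent of the data and of $x$, and it has probability $(a/n)^2$. Therefore
$$0\le\phi_{ij},\ \phi_{ij}(y_i,y_j)\le(a/n)^2,\tag{8}$$
and Assumption 2(a) holds.

*One tree.* Since $f=0$, we have $R_{M,1}=\mathbb E\epsilon_I^2$. A union bound gives
$$\Pr\Big[\min_{i\in A}|\epsilon_i|\le\frac{\sigma}{2a}\Big]\le\frac1{\sqrt{2\pi}}<\frac12.$$
Together with (6), this yields $\sigma^2/(8a^2)\le R_{M,1}\le\sigma^2\ell$.

*Two trees.* Conditional independence gives $R_{M,\infty}=\mathbb E[\epsilon_I\epsilon_{I'}]$. Condition on all seeds, and suppose that $A$ is disjoint from $A'$ and from the $M$ first-layer subsamples. Negate the labels indexed by $A$.

This preserves the law of the data. It leaves $g_M$, all features and the tree on $A'$ unchanged. It also leaves the partition grown on $A$ unchanged, because the CART criterion is even in the labels. Thus $\epsilon_I\epsilon_{I'}$ changes sign, and its conditional mean is zero.

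Disjointness fails with probability at most $(M+1)a^2/n$. In that case the conditional mean is at most $\sigma^2\ell$, by Cauchy–Schwarz and (6). Hence $0\le R_{M,\infty}\le\sigma^2\ell(M+1)a^2/n$.

By (2), $R_{M,M}=R_{M,1}/M+(1-1/M)R_{M,\infty}$. So for every $M\ge1$,
$$\frac1{8a^2M}\le\frac{R_{M,M}}{\sigma^2}\le\ell\Big(\frac1M+\frac{Ma^2}{n}\Big).\tag{9}$$

*The contradiction.* Put $\beta=64(1+4\log n)$ and suppose that (5) holds. At $M=\lceil16a^2\beta\rceil\le17a^2\beta$, the lower bound in (9) gives
$$\frac r{\sigma^2}\ge\frac1{8a^2M}-\frac\beta{M^2}\ge\frac1{16a^2M}\ge\frac1{272\,a^4\beta}\ge\frac{n^{-8/22}}{272\,\beta}.$$
At $M=\lceil\sqrt n/a\rceil\le2\sqrt n/a$, the upper bound in (9) gives
$$\frac r{\sigma^2}\le\frac{3\ell a}{\sqrt n}+\frac{\beta a^2}{n}=\mathcal O(n^{-9/22}\log n).$$
These two bounds are incompatible for large $n$. □

### B.3 Proof of Theorem 5

**(T5.1).** This is Proposition 1. For (3), apply it to $R_{0,2M}$ and use $a\le n$. For DF, apply it to $R_{M,M}$.

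**(T5.2).** The error of the infinite second layer is
$$\mathbb E[f(x_I)-f(x)\mid\mathcal F]+\mathbb E[\epsilon_I\mid\mathcal F].$$
The first term tends to zero in $L^2$, by Jensen's inequality and Proposition 3. The second has squared norm
$$\mathbb E[\epsilon_I\epsilon_{I'}]=\kappa_n+\mathbb E[\epsilon_I^2\mathbb 1(I=I')].$$
By (1) and (6), the last expectation is at most $\sigma^2\ell a/n\to0$. This proves the equivalence.

Now suppose that Assumption 2(b) holds. An indicator with mean $p$ has variance at most $p$. Also, $\epsilon_i$ is independent of $(x_i,x_j,y_j)$ for $i\ne j$, and $\operatorname{Var}(\epsilon_i^2)=2\sigma^4$. The two correlation bounds therefore imply
$$\big|\mathbb E[\epsilon_iZ_iZ'_j\mid x_i,x_j,y_j]\big|\le\gamma_n\sigma\,\mathbb E[Z_iZ'_j\mid x_i,x_j,y_j],$$
$$\mathbb E[\epsilon_i^2Z_i\mid x_i]\le(1+\sqrt2\,C)\sigma^2\,\mathbb E[Z_i\mid x_i].$$
Take expectations in the second inequality and sum over $i$. Since $\sum_iZ_i=1$,
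$$\mathbb E\epsilon_I^2\le(1+\sqrt2\,C)\sigma^2.\tag{10}$$
Multiply the first inequality by $|\epsilon_j|$, which is a function of $(x_j,y_j)$. Taking expectations and summing over $i\ne j$ gives
$$|\kappa_n|\le\gamma_n\sigma\,\mathbb E|\epsilon_{I'}|\le\gamma_n\sigma^2\sqrt{1+\sqrt2\,C}\to0.$$

**(T5.3).** Let $\delta=(4b_d)^{-8}$ and $O=\{i\in A:|\epsilon_i|\le\delta\sigma\}$. Then $\mathbb E|O|\le\delta a$, so Proposition 2 gives $\Pr[|\epsilon_I|\le\delta\sigma]\le1/4+o(1)$.

By Proposition 3, for large $n$ we have $|y_I-f(x)|\ge\delta\sigma/2$ with probability at least $1/2$. Thus $R_{M,1}\ge c_d\sigma^2$ with $c_d=\delta^2/8$, and (2) gives $R_{M,N}\ge R_{M,1}/N\ge c_d\sigma^2/N$.

Under Assumption 2(b), item 2 gives $V_M=R_{M,1}-o(1)$. Proposition 3 and (10) give $R_{M,1}\le(1+\sqrt2\,C)\sigma^2+o(1)$. Substituting these estimates into (2) proves the two-sided bound. □
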